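\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\to_{\mathrm{d}}}
\newcommand{\toP}{\to_{\mathrm{P}}}

\title{The four-cycle test of graph homogeneity:\\ a proof by second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing the density of four-cycles with the fourth power of the edge density gives a
goodness-of-fit test for the Erd\H{o}s--R\'enyi model that has asymptotically exact level and
detects every non-constant graphon. We give a short, self-contained proof of this theorem.
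The central limit theorem behind it is obtained from one Taylor expansion and one variance, using
that two triples of vertices have at most one pair in common. The argument also yields the null
distributions of three related tests, and shows that one of these is again consistent against all
alternatives.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe a random graph $G_n$ on $n$ vertices, sampled from an unknown graphon $W$,
and want to know whether $W$ is constant. By the quasirandomness theorem of Chung, Graham and
Wilson~\cite{CGW} this can be read off from the limiting densities of edges and four-cycles.
Gr\"ubel~\cite[Theorem~4]{Gr} shows that the resulting test has the correct asymptotic level on
the whole hypothesis and is consistent against all alternatives. Our purpose is to give a simpler
proof of this theorem.

The test has predecessors. Fang and R\"ollin~\cite{FR} built a consistent test from the same two
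counts, and the null limit in~\cite{Gr} can be deduced from their Theorem~3.3. Chatterjee, Dan and
Bhattacharya~\cite[Section~6]{CDB} studied, up to sign, the same difference of densities
as~\cite{Gr}, and obtained its null limit and consistency.

The difficulty is that the fluctuations of order $n^{-1}$ cancel in this difference. What remains
is essentially a centered count of paths of length two, a sum of uncorrelated but dependent terms.
In~\cite{Gr} the cancellation is found by multiplying out in an orthogonal basis of graph
functionals. Both~\cite{Gr} and~\cite{CDB} rely on the general limit theory for such
decompositions, see~\cite[Chapter~6]{JLR}, which has been established through moments of all
orders~\cite{JN,J97} and through martingale limit theorems~\cite{J94}. Stein's method has also been
used, and it gives error bounds~\cite{FR,KR,Zhang}. The proof in~\cite{FR} combines a multivariate
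approximation theorem with estimates for mixed moments of four and of six summands.

We need none of these results. The cancellation follows from the binomial formula. For asymptotic
normality we split off the terms that depend on a given summand, as in Stein~\cite{Stein} and
Barbour, Karo\'nski and Ruci\'nski~\cite{BKR}, and derive a differential equation for the
characteristic function, as in Tikhomirov~\cite{Tik}. Our observation is that for sums over triples
of vertices the linear term of the resulting expansion can be evaluated exactly, while the
remainder is controlled by a variance. Thus no higher moments have to be computed and no overlap
patterns have to be classified. The only limit theorems we quote are Slutsky's lemma and L\'evy's
continuity theorem.

Section~\ref{sec:background} contains the notation and the tools, all with proofs.
In Section~\ref{sec:results} we deduce the theorem, and also the three other theorems of~\cite{Gr},
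one of them in a stronger form. Section~\ref{sec:block} illustrates this improvement with a block
model, and the last section indicates the scope of the method.

\section{Background and tools}\label{sec:background}

The first three subsections contain standard material, with proofs included so that the whole
argument can be checked here. The main step is the proof of Proposition~\ref{prop:clt}.

\subsection{Graphs}

We write $K_j$, $P_j$ and $C_j$ for the complete graph, the path and the cycle on $j$ vertices, and
$K_2+K_2$ for two disjoint edges. Let $H$ be a graph with $v(H)$ vertices, none of them isolated.
A \emph{copy} of $H$ is a set of unordered pairs from $[n]=\{1,\dots,n\}$ that forms a graph
isomorphic to $H$. The number of copies is
\[
   N_H=n(n-1)\cdots(n-v(H)+1)/\aut(H),
\]
where $\aut(H)$ is the number of automorphisms of $H$. For a graph $G$ on $[n]$ let $t(H,G)$ be the
proportion of copies that are contained in the edge set of $G$. This agrees with the definition
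through injective maps in~\cite{Gr}. We assume $n\ge4$ throughout.

\subsection{Random graphs}

Let $W:[0,1]^2\to[0,1]$ be a graphon, that is, a symmetric measurable function. To generate $G_n$,
take $U_1,\dots,U_n$ independent and uniform on $[0,1]$ and, given these, join each pair $\{j,k\}$
independently with probability $W(U_j,U_k)$. For $W\equiv p$ this is the Erd\H{o}s--R\'enyi model
$\ER(n,p)$.

The density $t(H,G_n)$ is an average of indicators, each with expectation
\[
   t(H,W):=\int_{[0,1]^{v(H)}}\ \prod_{\{j,k\}\in E(H)}W(x_j,x_k)\,dx .
\]
Vertex-disjoint copies have independent indicators, and a given copy shares a vertex with a
proportion of at most $v(H)^2/n$ of all copies. So the variance of $t(H,G_n)$ is at most
$v(H)^2/n$, and by Chebyshev's inequality
\begin{equation}\label{eq:lln}
   t(H,G_n)\toP t(H,W).
\end{equation}

\subsection{Quasirandomness}

The following is a graphon form of the codegree argument of~\cite{CGW}.

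\begin{proposition}\label{prop:quasi}
If $W$ is not almost everywhere constant, then
\[
   t(C_4,W)>t(P_3,W)^2\ge t(K_2,W)^4 .
\]
\end{proposition}

\begin{proof}
Put $d(w)=\int W(x,w)\,dx$ and $c(x,y)=\int W(x,w)W(y,w)\,dw$. By Fubini's theorem,
\[
   p:=t(K_2,W)=\int d,\qquad t(P_3,W)=\int d^2=\iint c,\qquad t(C_4,W)=\iint c^2 .
\]
Hence $t(P_3,W)-p^2$ is the variance of $d$, and $t(C_4,W)-t(P_3,W)^2$ is the variance of $c$.
It remains to show that $W$ is a.e.\ constant if $c$ is.

Let $A\subset[0,1]$ be a Borel set of measure $|A|$ and let $g=1_A-|A|$, so that $\int g=0$. If $c$
is a.e.\ constant, then
\[
   \int\Bigl(\int g(x)W(x,w)\,dx\Bigr)^2dw=\iint g(x)g(y)c(x,y)\,dx\,dy=0 .
\]
Thus $\int_AW(x,w)\,dx=|A|\,d(w)$ for almost all $w$. Integration over $[0,1]$ gives
$\int_Ad=p|A|$, for every $A$. Integration over a Borel set $B$ then gives
$\iint_{A\times B}W=p|A||B|$. As a finite measure on the square is determined by its values on
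rectangles, $W=p$ a.e.
\end{proof}

\subsection{Centered subgraph densities}

Let $G_n\sim\ER(n,p)$ with $0<p<1$ fixed, and put $q=1-p$. For a pair $e=\{j,k\}$ let $X_e=X_{jk}$
be the indicator that $e$ is an edge of $G_n$, minus $p$. These variables are independent and
bounded by~$1$, with mean $0$ and variance $pq$. Let
\[
   z(H):=\frac1{N_H}\sum_{F\text{ copy of }H}\ \prod_{e\in F}X_e .
\]
Up to scaling these are the centered counts of~\cite{J94} and~\cite[Chapter~6]{JLR}. The products
belonging to two different copies are orthogonal, since some $X_e$ occurs in only one of them.
Therefore $\bE\,z(H)^2\le1/N_H$, and
\begin{equation}\label{eq:order}
   z(H)=O_P\bigl(n^{-v(H)/2}\bigr).
\end{equation}

The next statement is a special case of~\cite[Theorem~6.43]{JLR}, which we prove directly. The
four-cycle test only requires $b=0$, but the proof is the same for all $b$.

\begin{proposition}\label{prop:clt}
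For real numbers $a$ and $b$, not both zero,
\[
   n^{3/2}\bigl(a\,z(P_3)+b\,z(K_3)\bigr)\tod N\bigl(0,\;2a^2p^2q^2+6b^2p^3q^3\bigr).
\]
\end{proposition}

\begin{proof}
The variable $a\,z(P_3)+b\,z(K_3)$ is the average of
\[
   h_I:=\frac a3\,(X_{jk}X_{jl}+X_{jk}X_{kl}+X_{jl}X_{kl})+b\,X_{jk}X_{jl}X_{kl}
\]
over the $m=\binom n3$ triples $I=\{j,k,l\}\subset[n]$, and
$\sigma^2:=\bE h_I^2=a^2p^2q^2/3+b^2p^3q^3$. Put $\xi_I=h_I/(\sigma\sqrt m)$. Since $n^3/m\to6$, we
have to show that $S:=\sum_I\xi_I\tod N(0,1)$.

Let $Y$ be any function of the $X$-variables. Then
\begin{equation}\label{eq:key}
   \bE[\xi_IY]=0\quad\text{if $Y$ involves at most one of the three pairs in $I$,}
\end{equation}
because each monomial of $h_I$ then has a factor that $Y$ does not involve. Two different triples
have at most one pair in common, so in particular the $\xi_I$ are orthogonal.

Fix $I$ and write $S=D+R$, where $D$ is the sum of the $\xi_J$ with $\#(I\cap J)\ge2$. There are
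$3(n-3)+1$ such triples $J$, so that
\begin{equation}\label{eq:D}
   \bE D^2\le 3n/m .
\end{equation}
The rest $R$ involves no pair in $I$. Hence $R$ is independent of $\xi_I$, and for real $s$ we may
apply~\eqref{eq:key} to $Y=\ee^{\ii sR}$ and to $Y=\xi_J\ee^{\ii sR}$, $J\ne I$. This gives
\begin{equation}\label{eq:exact}
   \bE\bigl[\xi_I\ee^{\ii sR}\bigr]=0,\qquad
   \bE\bigl[\xi_ID\,\ee^{\ii sR}\bigr]=\bE\bigl[\xi_I^2\ee^{\ii sR}\bigr]=\frac1m\,\bE\,\ee^{\ii sR}.
\end{equation}

Let $\varphi_n(s)=\bE\,\ee^{\ii sS}$. All triples contribute equally to
$\varphi_n'(s)=\ii\,\bE[S\ee^{\ii sS}]$, by symmetry. Using~\eqref{eq:exact} and
$|\ee^{\ii sD}-1-\ii sD|\le s^2D^2/2$ we obtain
\[
   \varphi_n'(s)=\ii m\,\bE\bigl[\xi_I\ee^{\ii sR}\ee^{\ii sD}\bigr]=-s\,\bE\,\ee^{\ii sR}+r_n(s),
   \qquad |r_n(s)|\le\frac{s^2}2\,m\,\|\xi_I\|_\infty\,\bE D^2 .
\]
As $\|\xi_I\|_\infty=O(n^{-3/2})$, it follows from~\eqref{eq:D} that $r_n(s)=O(s^2n^{-1/2})$. Again
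by~\eqref{eq:D}, $|\bE\,\ee^{\ii sR}-\varphi_n(s)|\le|s|\,\bE|D|=O(|s|/n)$. Hence
$\varphi_n'(s)+s\varphi_n(s)\to0$ uniformly on bounded intervals, and
\[
   \ee^{s^2/2}\varphi_n(s)-1=\int_0^s\ee^{u^2/2}\bigl(\varphi_n'(u)+u\varphi_n(u)\bigr)\,du\to0 .
\]
L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Main results}\label{sec:results}

The hypothesis $H_0$ is that $W=p$ a.e.\ for some $p\in(0,1)$. The alternatives are the graphons
that are not a.e.\ constant; as in~\cite{Gr}, the trivial cases $W\equiv0$ and $W\equiv1$ are left
out. A sequence of tests is \emph{asymptotically similar at level} $\alpha$ if its rejection
probability tends to $\alpha$ for each element of $H_0$, and \emph{consistent} if this probability
tends to $1$ for each alternative. We write $u_\alpha$ for the upper $\alpha$-quantile of $N(0,1)$,
and put $\hat p=t(K_2,G_n)$ and $\hat q=1-\hat p$. The statistics below are numbered as
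in~\cite{Gr}. They may be defined arbitrarily on the event $\hat p\hat q=0$, whose probability
tends to $0$ by~\eqref{eq:lln}.

\begin{theorem}[{\cite[Theorem~4]{Gr}}]\label{thm:main}
Let
\[
   T_{3,n}:=\frac{n^{3/2}}{4\sqrt2\,\hat p^3\hat q}\,\bigl(t(C_4,G_n)-\hat p^4\bigr).
\]
For every $\alpha\in(0,1)$, the tests that reject $H_0$ if $T_{3,n}\ge u_\alpha$ are asymptotically
similar at level $\alpha$ and consistent.
\end{theorem}

\begin{proof}
Let $G_n\sim\ER(n,p)$. The density $t(C_4,G_n)$ is the average of $\prod_{e\in F}(p+X_e)$ over the
copies $F$ of $C_4$. We multiply out and sort the sixteen subsets of $F$ by isomorphism type. By
symmetry all copies of a given type receive the same weight in the average, so that
\[
\begin{split}
   t(C_4,G_n)={}&p^4+4p^3z(K_2)+4p^2z(P_3)\\
               &+2p^2z(K_2+K_2)+4p\,z(P_4)+z(C_4).
\end{split}
\]
The graphs in the second line have four vertices, so this line is $O_P(n^{-2})$
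by~\eqref{eq:order}. Further, $\hat p=p+z(K_2)$ with $z(K_2)=O_P(n^{-1})$, and the binomial formula
gives $\hat p^4=p^4+4p^3z(K_2)+O_P(n^{-2})$. Subtracting,
\[
   t(C_4,G_n)-\hat p^4=4p^2z(P_3)+O_P(n^{-2}).
\]
By Proposition~\ref{prop:clt}, $n^{3/2}\,4p^2z(P_3)\tod N(0,32p^6q^2)$. Since $\hat p\toP p$,
Slutsky's lemma yields $T_{3,n}\tod N(0,1)$, and $\bP(T_{3,n}\ge u_\alpha)\to\alpha$.

If $W$ is not a.e.\ constant, then $0<t(K_2,W)<1$. By~\eqref{eq:lln} and
Proposition~\ref{prop:quasi}, $n^{-3/2}T_{3,n}$ converges in probability to a positive constant.
Hence $\bP(T_{3,n}\ge u_\alpha)\to1$.
\end{proof}

\begin{remark}[Almost sure rejection]
The convergence in~\eqref{eq:lln} is known to hold almost surely~\cite{LS}. With this version the
last step gives $T_{3,n}\to\infty$ almost surely on every alternative, as noted in~\cite{Gr}.
\hfill$\triangleleft$
\end{remark}

The other three statistics considered in~\cite{Gr} are
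\begin{gather*}
   T_{1,n}:=\frac{n^{3/2}\bigl(t(P_3,G_n)-\hat p^2\bigr)}{\sqrt2\,\hat p\hat q},\qquad
   T_{2,n}:=\frac{n^{3/2}\bigl(t(K_3,G_n)-\hat p^3\bigr)}
                 {(18\hat p^4\hat q^2+6\hat p^3\hat q^3)^{1/2}},\\
   T_{4,n}:=\frac{n^{3/2}\bigl(t(C_4,G_n)-t(P_3,G_n)^2\bigr)}{2\sqrt2\,\hat p^3\hat q}.
\end{gather*}
Part (a) of the next result contains Theorems~1, 2 and~6 of~\cite{Gr}, and part (b) strengthens the
last of these.

\begin{theorem}\label{thm:others}
{\rm (a)} Under $H_0$, each of $T_{1,n}$, $T_{2,n}$ and $T_{4,n}$ converges in distribution to
$N(0,1)$.

{\rm (b)} For every $\alpha\in(0,1)$, the tests that reject $H_0$ if $T_{4,n}\ge u_\alpha$ are
consistent.
\end{theorem}

\begin{proof}
(a) Multiplying out as before, we get
\begin{align*}
   t(P_3,G_n)&=p^2+2p\,z(K_2)+z(P_3),\\
   t(K_3,G_n)&=p^3+3p^2z(K_2)+3p\,z(P_3)+z(K_3),
\end{align*}
and~\eqref{eq:order} gives
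\begin{align*}
   \hat p^{\,j}&=p^j+jp^{j-1}z(K_2)+O_P(n^{-2}),\qquad j=2,3,\\
   t(P_3,G_n)^2&=p^4+4p^3z(K_2)+2p^2z(P_3)+O_P(n^{-2}).
\end{align*}
The differences in $T_{1,n}$, $T_{2,n}$ and $T_{4,n}$ are therefore of the form
$a\,z(P_3)+b\,z(K_3)+O_P(n^{-2})$, with $(a,b)$ equal to $(1,0)$, $(3p,1)$ and $(2p^2,0)$
respectively. Proposition~\ref{prop:clt} gives the limit variances $2p^2q^2$,
$18p^4q^2+6p^3q^3$ and $8p^6q^2$, and Slutsky's lemma applies.

(b) On an alternative, $n^{-3/2}T_{4,n}$ has a positive limit in probability, by~\eqref{eq:lln} and
the strict inequality in Proposition~\ref{prop:quasi}.
\end{proof}

\section{A parametric family}\label{sec:block}

Theorem~\ref{thm:others}\,(b) corrects a side remark in~\cite[Section~4]{Gr}, according to which
$t(C_4,W)=t(P_3,W)^2$ whenever the degree function $d$ is constant. Consider the example given
there, the stochastic block model with two blocks of equal size and edge probabilities $p_1$ within
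and $p_2$ between the blocks. Here $d$ is constant, but the function $c$ from the proof of
Proposition~\ref{prop:quasi} takes the values $(p_1^2+p_2^2)/2$ and $p_1p_2$, each on half of the
unit square. Its variance is
\[
   t(C_4,W)-t(P_3,W)^2=(p_1-p_2)^4/16,
\]
which is positive for $p_1\ne p_2$. This explains the high rejection rates of $T_{4,n}$ for this
model in the simulations of~\cite[Table~1]{Gr}.

\section{Conclusion and outlook}\label{sec:conclusion}

A common way to apply Stein's method to a locally dependent sum is to expand around the full sum
$S$. One then has to show that $\sum_I\xi_ID_I$ is concentrated, where $D_I$ is the variable $D$
belonging to $I$, and this is a computation with four summands at a time. Expanding around $R$
replaces that step by the identity~\eqref{eq:exact}.

The crude bound on the remainder suffices because the leading graphs have only three vertices. For
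a graph with $k$ vertices there are of the order of $n^k$ copies, and each shares an edge with of
the order of $n^{k-2}$ others. The corresponding bound for $r_n$ has order $n^{k/2-2}$, which does
not tend to zero if $k\ge4$. A statistic in which the three-vertex terms cancel as well would
therefore need a finer expansion, or the general theory in~\cite{JN,J94}.

\begin{thebibliography}{99}

\bibitem{BKR} {\sc Barbour, A.D., Karo\'nski, M., Ruci\'nski, A.} (1989)
A central limit theorem for decomposable random variables with applications to random graphs.
{\em J. Combin. Theory Ser. B} 47, 125--145.

\bibitem{CDB} {\sc Chatterjee, A., Dan, S., Bhattacharya, B.B.} (2024)
Higher-order graphon theory: fluctuations, degeneracies, and inference.
arXiv:2404.13822.

\bibitem{CGW} {\sc Chung, F.R.K., Graham, R.L., Wilson, R.M.} (1989)
Quasi-random graphs. {\em Combinatorica} 9, 345--362.

\bibitem{FR} {\sc Fang, X., R\"ollin, A.} (2015)
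Rates of convergence for multivariate normal approximation with applications to dense graphs and
doubly indexed permutation statistics. {\em Bernoulli} 21, 2157--2189.

\bibitem{Gr} {\sc Gr\"ubel, R.} (2026)
Tests of graph homogeneity, subgraph counts, and quasirandomness. arXiv:2609.02214.

\bibitem{J94} {\sc Janson, S.} (1994)
Orthogonal decompositions and functional limit theorems for random graph statistics.
{\em Mem. Amer. Math. Soc.} 111, no.~534.

\bibitem{J97} {\sc Janson, S.} (1997)
{\em Gaussian Hilbert Spaces}. Cambridge University Press, Cambridge.

\bibitem{JLR} {\sc Janson, S., {\L}uczak, T., Ruci\'nski, A.} (2000)
{\em Random Graphs}. Wiley, New York.

\bibitem{JN} {\sc Janson, S., Nowicki, K.} (1991)
The asymptotic distributions of generalized $U$-statistics with applications to random graphs.
{\em Probab. Theory Related Fields} 90, 341--375.

\bibitem{KR} {\sc Kaur, G., R\"ollin, A.} (2021)
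Higher-order fluctuations in dense random graph models.
{\em Electron. J. Probab.} 26, no.~139, 1--36.

\bibitem{LS} {\sc Lov\'asz, L., Szegedy, B.} (2006)
Limits of dense graph sequences. {\em J. Combin. Theory Ser. B} 96, 933--957.

\bibitem{Stein} {\sc Stein, C.} (1972)
A bound for the error in the normal approximation to the distribution of a sum of dependent random
variables. {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 583--602.

\bibitem{Tik} {\sc Tikhomirov, A.N.} (1980)
On the convergence rate in the central limit theorem for weakly dependent random variables.
{\em Theory Probab. Appl.} 25, 790--809.

\bibitem{Zhang} {\sc Zhang, Z.-S.} (2021)
Berry--Esseen bounds for generalized $U$-statistics. arXiv:2104.03479.

\end{thebibliography}

\end{document}
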